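\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{convention}[theorem]{Convention}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\len}{len}

\begin{document}

\begin{flushleft}
{\Large\textbf{The Query Exponent of Convex Optimisation on Polydisc Spaces\\ and a Square-Root Bound for Euclidean Buildings}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

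\section*{Abstract}

We study how many exact function values are needed to minimise a geodesically convex $1$-Lipschitz function, to within $\eps r$, on a ball of radius $r$ in the hyperbolic polydisc space $\cH^n$. The ground field is local with residue field of size $q$, the metric is the $\ell^2$-metric, and computation between queries is not counted. For fixed $q$, $r$ and $\eps$ we find a threshold at $\eps=\frac{q-1}{q+1}$. Above it, polynomially many queries in $n$ suffice. Below it, the optimal number is $\exp(nI(\eps)+o(n))$, where $I(\eps)$ is the binary relative entropy of $\frac{1-\eps}{2}$ with respect to $\frac1{q+1}$. The upper bound is deterministic, and the lower bound holds for randomised algorithms.

Our algorithm also works on every Euclidean building of order $q$. If at most $N$ chambers meet at a point, it makes $N^{1/2+o(1)}$ queries as the dimension grows, again for fixed $q,r,\eps$. For the building of $\mathrm{PGL}_d$ we prove the lower bound $N^{(1-\eps)/3-o(1)}$, which does not match.

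\paragraph{Keywords:} Non-Archimedean fields, Geodesic convexity, Query complexity, Euclidean buildings

\section{Introduction}

Lezeau, Fam, Monod and Ren \cite{LFMR} proposed to optimise over a non-Archimedean field $K$ by passing from points of $K^n$ to polydiscs. The resulting spaces are products of trees, so geodesics, convexity and directional derivatives all make sense on them. The price is branching. If the residue field has $q$ elements, then $(q+1)^n$ cubes meet at each rational polydisc, and a descent direction may lie in any of them. The search methods of \cite{LFMR} inspect only some directions, and the authors ask for principled ways to reduce the branching factor.

Convex objectives are the basic test of what this geometry can offer. In $\RR^n$ they can be minimised with polynomially many evaluations \cite{NY,LSV}. We determine how much of the branching of a polydisc space convexity removes. Put
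\begin{equation}\label{eq:I}
 \eps_c=\frac{q-1}{q+1},\qquad
 I(\eps)=u\log\big((q+1)u\big)+(1-u)\log\frac{(q+1)(1-u)}{q},
 \quad\text{where } u=\frac{1-\eps}{2}.
\end{equation}
Consider convex $1$-Lipschitz functions on $\cH^n$, to be minimised over a ball of fixed radius $r$ with error $\eps r$. For fixed $\eps>\eps_c$, polynomially many values suffice. For $\eps<\eps_c$, the number of values that is necessary and sufficient is
\[
 \exp\big(nI(\eps)+o(n)\big),
\]
provided that $\log(1/\eps)=o(n)$. As $\eps\to0$, the effective branching factor $e^{I(\eps)}$ tends to $(q+1)/(2\sqrt q)$, the reciprocal of the spectral radius of the $(q+1)$-regular tree \cite{Kesten}. Over $\mathbb Q_2$, convexity therefore lowers the branching factor per coordinate from $3$ to $1.0606\ldots$, and no method can do better at small $\eps$.

Throughout we count only queries. The computation that our algorithm performs between queries is at least exponential in $n$.

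\subsection{Main Contributions and Structure of the Paper}

Section~\ref{sec:geometry} treats $\cH^n$ as a Euclidean building and fixes the query model. This setting also contains the space of polydiscs in arbitrary linear coordinates, which is the building of $\mathrm{PGL}_d(K)$.

Section~\ref{sec:lower} gives the lower bounds. It also shows that the logarithm of an absolute polynomial sum of \cite{LFMR} becomes convex once a linear function of the valuative radii is added. The hard instances on $\cH^n$ can be taken of this form, with exponentially large degree.

Most of the work lies in the upper bounds. Section~\ref{sec:method} develops a cutting-plane method on buildings. At a branch point no single chamber need give a useful cut, so the method builds a chamber one face at a time while reweighting the candidate minimisers. Proposition~\ref{prop:algorithm} reduces its cost to the cost of one reweighting step.

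Section~\ref{sec:trees} solves the one-step problem for trees and proves our main result, Theorem~\ref{thm:main}. Section~\ref{sec:buildings} proves Theorem~\ref{thm:buildings}: on every Euclidean building of fixed order, at fixed radius and accuracy, $N^{1/2+o(1)}$ queries suffice as the dimension grows. Here $N$ is the largest number of chambers at a point. For $\mathrm{PGL}_d$ the complexity lies between $q^{(1-\eps)d^2/6-o(d^2)}$ and $q^{d^2/4+o(d^2)}$. We do not close this gap.

\subsection{Connection to Existing Literature}

The convergence results for best-first descent in \cite{LFMR} concern split polynomials in one variable. Salazar et al.\ \cite{SKHGD} develop gradient methods on products of $p$-adic trees, and approximate the steepest joint direction by grouped coordinate descent. Goodwin, Lewis, L\'opez-Acedo and Nicolae \cite{GLLN} minimise convex functions on CAT(0) cubical complexes one cell at a time. Their method stops only after covering every cell that contains the minimiser, which means $(q+1)^n$ cubes at a vertex of $\cH^n$.

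On Hadamard manifolds there is a centrepoint theorem \cite{Rusciano}, and there are lower bounds for first-order methods \cite{CB,Cris}. The difficulty studied here is absent on a manifold, where tangent cones are vector spaces. Discrete convex functions on products of trees were introduced by Kolmogorov \cite{Kol} and by Huber and Kolmogorov \cite{HK}, who asked for their oracle complexity. Our objectives are arbitrary convex functions: they need not be piecewise linear, and their minimisers need not be vertices.

Several ingredients are borrowed. The outer loop follows the centre-of-gravity method \cite{NY}. Lemma~\ref{lem:slopes} is a finite-difference version of Nesterov's lexicographic derivative \cite{Nesterov}; see \cite{LSV} for subgradients from values in $\RR^n$. Writing a measure as an average of reweighted measures is the splitting of Aumann and Maschler \cite{AM}, and it also underlies stochastic localisation \cite{Eldan}. Hiding a minimiser behind a symmetric function is a standard lower-bound technique, used for example in \cite{SF}. Lemma~\ref{lem:regularised} is a convexity statement of Kempf--Ness type; compare \cite{Rumely}.

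\section{Polydisc Spaces as Buildings}\label{sec:geometry}

\begin{convention}
The field $K$ is a non-Archimedean local field with residue field of size $q$. We normalise $\val(K^*)=\mathbb Z$ and $|a|=e^{-\val(a)}$, and we put $k=q+1$. Logarithms are natural. The letter $C$ and all implied constants depend only on $q$.
\end{convention}

\subsection{Polydiscs, Apartments and Links}

Following \cite{LFMR}, the points of $\cH^n$ are the polydiscs $B_{\cH}(a,v)$ with centre $a\in K^n$ and valuative multiradius $v\in\RR^n$. The space $\cH^1$ is the $k$-regular tree with edges of length one, and its ends are the points of $K\cup\{\infty\}$. We give $\cH^n=(\cH^1)^n$ the $\ell^2$-product metric.

More generally, let $X$ be a Euclidean building of dimension $n$, possibly reducible. Its cells are compact polytopes, and the maximal cells are called \emph{chambers}. We assume that $X$ has \emph{order $q$}: each cell of codimension one lies in exactly $q+1$ chambers. A \emph{cover} of a cell $\sigma$ is a cell $\tau\supset\sigma$ of dimension $\dim\sigma+1$. We use the following standard facts \cite{AB,KL}.

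\begin{enumerate}
\item[(B1)] The space $X$ is complete and CAT(0). Any two cells lie in an \emph{apartment}. This is a convex subcomplex isometric to $\RR^n$, tessellated by the walls of an affine Weyl group with finite linear part $W$.
\item[(B2)] Any two apartments are related by a type-preserving isometry fixing their intersection. In particular, directions in different apartments can be compared up to $W$.
\item[(B3)] The link of a cell $\sigma$ is a finite spherical building, whose Weyl group $W_\sigma$ acts on the normal space of $\sigma$. Its vertices are the covers of $\sigma$. It has $q^{\len(w)}$ chambers at Weyl distance $w$ from any given chamber, where $\len$ is the Coxeter length.
\item[(B4)] The Busemann function of a ray with unit direction $e$ is convex and $1$-Lipschitz. It is affine on each chamber, with gradient in $-We$. On an apartment containing the ray it is affine with gradient $-e$.
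\end{enumerate}

We scale the metric so that distinct parallel walls are at least $1/2$ apart. We fix a special vertex $o$, so that $W_o=W$, and write $X_r$ for the closed ball of radius $r$ about $o$. Let $N$ be the largest number of chambers containing a point. Then $k^n\le N\le e^{Cn^2}$.

\begin{example}
For $X=\cH^n$ the chambers are unit cubes, the apartments are products of lines, $W=\{\pm1\}^n$ and $N=k^n$. We take $o$ to be the Gauss point $B_{\cH}(0,0)$.

The polydiscs centred at $0$ in all linear coordinate systems on $K^d$ correspond to the ultrametric norms on $K^d$ \cite{GI}. Up to scaling they form the building $\cN_d$ of $\mathrm{PGL}_d(K)$. Here $n=d-1$, $W=S_d$ and $N=q^{d^2/2+O(d)}$.
\end{example}

\begin{lemma}\label{lem:net}
For $\eta>0$, the ball $X_r$ contains an $\eta$-net $Z$ with
$\log|Z|\le Cn^3(1+r)+n\log(1+4r/\eta)$.
\end{lemma}
\begin{proof}
Let $c$ be a chamber containing a point $x\in X_r$. Choose an apartment containing $c$ and $o$, and a chamber $c_0\ni o$ in it. Every wall separating $c_0$ from $c$ meets $[o,x]$. There are $O(n^2)$ parallel classes of walls, and at most $2r+1$ walls of each class meet $[o,x]$. So $c$ is at gallery distance $O(n^2(1+r))$ from $c_0$. A chamber has at most $2nq$ neighbours, hence at most $\exp(Cn^3(1+r))$ chambers meet $X_r$. Each meets it in a Euclidean set of diameter at most $2r$, which has an $\eta$-net of size at most $(1+4r/\eta)^n$.
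\end{proof}

\subsection{Normal Coordinates}

Fix $y\in X$, a cell $\sigma\ni y$ and a cover $\tau$ of $\sigma$. Let $e_{\sigma,\tau}$ be the unit normal to $\sigma$ pointing into $\tau$. For $x\in X$ put
\[
 s_{\sigma,\tau}(x)=\langle e_{\sigma,\tau},\,x-y\rangle,
\]
computed in an apartment containing $\tau$ and $x$. By (B2) the choice of apartment does not matter.

\begin{example}\label{ex:coordinates}
In $\cH^n$, a cover of $\sigma$ is given by a coordinate $i$ in which $\sigma$ is a vertex, together with one of the $k$ edges at that vertex. Then $s_{\sigma,\tau}(x)=d(y_i,x_i)$ if the path from $y_i$ to $x_i$ starts along this edge, and $s_{\sigma,\tau}(x)=-d(y_i,x_i)$ otherwise.
\end{example}

If $\tau'$ covers $\tau$, then exactly one other cover $\tau''$ of $\sigma$ lies in $\tau'$. Let $\vartheta\in(0,\pi)$ be the angle between $\tau$ and $\tau''$. Computing in an apartment that contains $\tau'$ and $x$ gives
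\begin{equation}\label{eq:dihedral}
 s_{\sigma,\tau''}=\cos\vartheta\cdot s_{\sigma,\tau}+\sin\vartheta\cdot s_{\tau,\tau'}.
\end{equation}
In $\cH^n$ we always have $\vartheta=\pi/2$.

\subsection{The Query Model}

\begin{definition}
A function $f\colon X\to\RR$ is \emph{admissible} if it is $1$-Lipschitz and convex along every geodesic. An algorithm may query exact values of $f$ at adaptively chosen points of $X$. It succeeds if it returns a point $y$ with
\[
 f(y)\le\min_{X_r}f+\eps r .
\]
We write $Q(X,r,\eps)$ for the least number of queries with which a deterministic algorithm succeeds on every admissible $f$. We write $Q^{\mathrm{rand}}(X,r,\eps)$ for the corresponding number for randomised algorithms with success probability at least $2/3$.
\end{definition}

\section{Convex Functions with Hidden Minima}\label{sec:lower}

\subsection{A Lower Bound from the Weyl Group}

Fix a unit vector $\rho$ in the open fundamental Weyl chamber with $-\rho\in W\rho$. Give $W$ the probability distribution proportional to $q^{-\len(w)}$.

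\begin{proposition}\label{prop:lower}
Let $r>0$ and $0<\eps<1$, and let $p=\Pr[\langle\rho,w\rho\rangle\le\eps]$. Then $Q^{\mathrm{rand}}(X,r,\eps)\ge\frac{2}{3p}-1$. This remains true if a query returns the restriction of $f$ to a whole chamber. In particular, it remains true if directional derivatives may be queried.
\end{proposition}
\begin{proof}
For a chamber $c\ni o$, let $\rho_c$ be the direction of type $\rho$ at $o$ that points into $c$. Define
\[
 F(y)=\max_{w\in W}\langle w\rho,y-o\rangle\ge0,
\]
computed in an apartment containing $o$ and $y$. Let $\mathfrak B$ be the set of Busemann functions of rays from $o$ with direction in $W\rho$, normalised to vanish at $o$. Integrating (B4) along $[o,y]$ shows that $b\le F$ for all $b\in\mathfrak B$.

Let $\eps'$ be the least value of $\langle\rho,w\rho\rangle$ that exceeds $\eps$. For each chamber $a\ni o$, choose a ray from $o$ with direction $\rho_a$, and let $x_a$ be its point at distance $r$. Put
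\[
 F_a=\sup\{b\in\mathfrak B : b(x_a)\le-\eps'r\}.
\]
The family contains the Busemann function of the chosen ray. So $F_a$ is admissible, $F_a\le F$, and $F_a(x_a)<-\eps r$.

Let $c'$ be any chamber. In an apartment containing $c'$ and $o$, it lies in a Weyl sector based at $o$. Let $c$ be the chamber at the tip of this sector. Then $F(y)=\langle\rho_c,y-o\rangle$ for $y\in c'$.

Now take an apartment $A$ containing $c$ and $x_a$. It contains $a$, and in it $\rho_a=-w\rho_c$ for some $w\in W$. If $a$ is uniformly random, then by (B3) the element $w$ has the distribution fixed above. The ray from $o$ in $A$ with direction $-\rho_c$ has a Busemann function $b\in\mathfrak B$ which equals $\langle\rho_c,\cdot-o\rangle$ on $A$. For $y\in c'$ the segment $[o,y]$ starts in $c$, so convexity gives $b(y)\ge F(y)$. Also $b(x_a)=-r\langle\rho,w\rho\rangle$. Hence $F_a=F$ on $c'$, except with probability at most $p$.

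Fix the random choices of an algorithm with $Q$ queries, and run it on $F$. Its queries and its output lie in $Q+1$ chambers that do not depend on $a$. With probability at least $1-(Q+1)p$, the function $F_a$ agrees with $F$ on all of them. The run on $F_a$ is then the same and returns a point of non-negative value, so it fails. Therefore $(Q+1)p\ge2/3$.
\end{proof}

\begin{corollary}\label{cor:lower}
For all $r>0$ the following hold.
\begin{enumerate}
\item[(i)] If $0<\eps<\eps_c$, then $Q^{\mathrm{rand}}(\cH^n,r,\eps)\ge\frac23e^{nI(\eps)}-1$.
\item[(ii)] If $0<\eps<1$, then $Q^{\mathrm{rand}}(\cN_d,r,\eps)\ge\frac{2}{3\,d!}\,q^{(1-\eps)(d^2-1)/6}-1$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i) take $\rho=n^{-1/2}(1,\dots,1)$. Then $\langle\rho,w\rho\rangle=1-2\len(w)/n$, and $\len(w)$ is binomial with parameters $n$ and $1/k$. Chernoff's bound gives $p\le e^{-nI(\eps)}$.

For (ii) take $\rho$ proportional to $\varrho=(\frac{d-1}2,\frac{d-3}2,\dots,\frac{1-d}2)$. We have $\|\varrho\|^2=d(d^2-1)/12$ and $\|\varrho\|^2-\langle\varrho,w\varrho\rangle=\sum(j-i)$, where the sum runs over the inversions $i<j$ of $w$. If $i<m<j$ and $(i,j)$ is an inversion, then so is $(i,m)$ or $(m,j)$. Summing over all triples gives $\sum(j-i-1)\le\sum(d-1-(j-i))$, that is, $\sum(j-i)\le d\len(w)/2$. This is Daniels' inequality \cite{Daniels}:
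\[
 \langle\rho,w\rho\rangle\ge1-\frac{6\len(w)}{d^2-1}.
\]
Each $w$ has probability at most $q^{-\len(w)}$, so $p\le d!\,q^{-(1-\eps)(d^2-1)/6}$.
\end{proof}

\subsection{Absolute Polynomial Sums}

For $P\in K[x_1,\dots,x_n]$ and $B=B_{\cH}(a,v)$, the value $|P(B)|$ is the Gauss norm $\max_m|c_m|e^{-m\cdot v}$, where $P=\sum_m c_m(x-a)^m$. It is multiplicative in $P$. Let $\ell=\sum_j a_j|P_j|$ with $a_j>0$, where the $P_j$ are non-zero and have degree at most $D\ge1$ in each variable. We define the \emph{regularisation} of $\ell$ by
\[
 R_\ell(B)=\frac1{\sqrt n}\Big(\frac2D\log\ell(B)+\sum_{i=1}^n v_i\Big).
\]
On $\cH^1$, the Busemann functions of the ends $\infty$ and $c\in K$ are $b_\infty(B)=v$ and $b_c(B)=v+2\log|(x-c)(B)|$. The second formula includes the first if we read $x-\infty$ as $1$.

\begin{lemma}\label{lem:regularised}
The function $R_\ell$ is admissible. Corollary~\ref{cor:lower}(i) holds even for objectives of the form $R_{|P|}$ with $D\le k^n$.
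\end{lemma}
\begin{proof}
Consider the line in $\cH^1$ with ends $c$ and $c'$. The polynomials $(x-c)^m(x-c')^{D-m}$ are orthogonal for the Gauss norm of every disc on this line. Indeed, on a disc containing $c$ but not $c'$ they are constant multiples of $(x-c)^m$ up to terms of smaller norm, and symmetrically with $c$ and $c'$ exchanged. On the smallest disc containing both, their normalised reductions are linearly independent.

Tensor products of orthogonal bases are orthogonal. So on an apartment, $\sqrt n\,R_{|P|}$ is a maximum of functions
\[
 \text{const}+\sum_i\frac{m_ib_{c_i}+(D-m_i)b_{c_i'}}{D}.
\]
These are affine, with all partial derivatives in $[-1,1]$. Hence $R_{|P|}$ is admissible. The function $R_\ell$ is a log-sum-exp of the $R_{|P_j|}$, so it is admissible too.

For the second claim, let $S$ consist of $\infty$ and representatives of the residue classes. It labels the edges at the Gauss point of $\cH^1$. For $a\in S^n$, let $S_a$ be the set of $t\in S^n$ that agree with $a$ in more than $(1+\eps)n/2$ places. In the proof of Proposition~\ref{prop:lower} we may use
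\[
 F_a(y)=n^{-1/2}\max_{t\in S_a}\sum_i b_{t_i}(y_i).
\]
Indeed, $F_a<-\eps r$ at the point obtained by moving each coordinate a distance $r/\sqrt n$ towards $a_i$. If $c\in S^n$ agrees with $a$ in fewer than $(1-\eps)n/2$ places, then some $t\in S_a$ differs from $c$ in every place. This gives $F_a=F$ on all sectors with tip $c$.

Finally, let $L/K$ be unramified of degree $D=|S_a|$, with integral basis $(z_t)_{t\in S_a}$. Let $P\in K[x_1,\dots,x_n]$ be the product of the conjugates of $\sum_t z_t\prod_i(x_i-t_i)$. At every $B\in\cH^n$, each conjugate has Gauss norm $\max_t|\prod_i(x_i-t_i)(B)|$. Hence $F_a=R_{|P|}$.
\end{proof}

\section{A Cutting-Plane Method on Buildings}\label{sec:method}

Throughout this section $f$ is admissible. The method keeps a finite set $Z$ of candidate minimisers and queries $f$ near their Fr\'echet mean $y$. A gradient in a chamber at $y$ rules out the candidates on one side of a hyperplane. Our task is to choose the chamber so that enough of them are ruled out.

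\subsection{Slopes along a Flag}

A \emph{flag at $y$} is a chain of cells $\sigma_{n_0}\subset\dots\subset\sigma_n$ with $\dim\sigma_t=t$, where $y$ lies in the relative interior of $\sigma_{n_0}$. We put $\sigma_t=\sigma_{n_0}$ for $t<n_0$. Let $e_1,\dots,e_{n_0}$ be an orthonormal frame of $\sigma_{n_0}$, and let $e_t=e_{\sigma_{t-1},\sigma_t}$ for $t>n_0$. Write $s_t(x)=\langle e_t,x-y\rangle$, computed in an apartment containing $\sigma_t$ and $x$. Then $\sum_t s_t(x)^2=d(x,y)^2$.

The next lemma produces an approximate subgradient whose $t$-th coordinate is known before the later cells of the flag are chosen.

\begin{lemma}\label{lem:slopes}
Let $0<\eta\le r$ and $y\in X_r$, and suppose that a flag at $y$ is presented one cell at a time. After seeing $\sigma_t$, one can compute a number $g_t$ with $O(\log(2nr/\eta))$ queries, in such a way that at the end $\|g\|\le1+\eta/(4r)$ and
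\[
 f(x)\ge f(y)+\sum_{t=1}^n g_ts_t(x)-\eta\qquad\text{for all }x\in X_r.
\]
\end{lemma}
\begin{proof}
Let $H$ be the least power of two with $H\ge16r\sqrt n/\eta$. We construct points $y_t$ in the relative interior of $\sigma_t$, starting from $y_0=y$.

Choose $h_t>0$ so small that $y_{t-1}+jh_te_t$ lies in the relative interior of $\sigma_t$ for $1\le j\le H+1$. We also require $Hh_1\le\eta/8$, and $Hh_t\le h_{t-1}/(2H)$ for $t>1$. For $0\le j\le H$, let $d_j$ be the difference quotient of $f$ between the points with indices $j$ and $j+1$. The $d_j$ are non-decreasing and lie in $[-1,1]$. Bisect the range of indices repeatedly, keeping the half over which $d_j$ increases less. With $O(\log H)$ queries this finds $j\ge1$ such that $d_j-d_{j-1}\le2/H$. Put
\[
 g_t=d_j,\qquad y_t=y_{t-1}+jh_te_t.
\]
The choice of step sizes gives $d(y_n,y)\le\eta/4$, and $d(y_n,y_t)\le h_t/H$ for $t\ge1$.

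Given $x\in X_r$, take an apartment containing $\sigma_n$ and $x$. Let $p$ be a subgradient at $y_n$ of the restriction of $f$ to it, so that $\|p\|\le1$. The difference quotients at $y_n$ with steps $\pm h_te_t$ differ from those at $y_t$ by at most $2/H$. Hence $d_{j-1}-2/H\le\langle p,e_t\rangle\le d_j+2/H$, and so $\|p-g\|\le4\sqrt n/H\le\eta/(4r)$. Since $d(x,y)\le2r$,
\[
 f(x)\ge f(y_n)+\langle p,x-y_n\rangle
 \ge f(y)+\langle p,x-y\rangle-\frac\eta2
 \ge f(y)+\sum_t g_ts_t(x)-\eta. \qedhere
\]
\end{proof}

\subsection{Splitting Weights}

Fix $\delta\in[0,1)$ and $\theta\in(0,1]$. Let $y\in X$, let $Z\subset X$ be finite and non-empty, and write $\EE$ for the uniform average over $Z$. A \emph{weight} is a function $\mu\colon Z\to\RR_{\ge0}$.

\begin{definition}
Let $\sigma\ni y$ be a cell. A weight $\mu$ is \emph{balanced} at $\sigma$ if $\EE[\mu s_{\sigma,\tau}]\le0$ for every cover $\tau$. A cover $\tau$ is \emph{ripe} for $\mu$ if
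\begin{equation}\label{eq:ripe}
 \EE\big[\mu\,(s_{\sigma,\tau}+\delta|s_{\sigma,\tau}|)\big]\ge0 .
\end{equation}
A \emph{splitting} of $\mu$ at $\sigma$ of \emph{cost} $\Gamma\ge1$ consists of finitely many numbers $\lambda_j>0$ with sum $1$ and functions $\chi_j\colon Z\to\RR_{\ge0}$, such that every $\mu\chi_j$ has a ripe cover and
\[
 \sum_j\lambda_j\chi_j=1,\qquad\sum_j\lambda_j\chi_j^{1+\theta}\le\Gamma\qquad\text{at every point of }Z.
\]
We call $X$ \emph{$(\delta,\theta,\Gamma)$-splittable} if there are numbers $\Gamma_\sigma\ge1$, indexed by the non-maximal cells, with two properties. Their product along any strictly increasing chain of cells is at most $\Gamma$. For all $y\in\sigma$, all $Z$ and all $\mu$, there is a splitting of $\mu$ at $\sigma$ of cost $\Gamma_\sigma$.
\end{definition}

If $\mu$ is balanced and $\tau$ is ripe, then
\begin{equation}\label{eq:small}
 \big|\EE[\mu s_{\sigma,\tau}]\big|\le\delta\,\EE\big[\mu|s_{\sigma,\tau}|\big].
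\end{equation}
Entering $\tau$ then costs little on average, whatever the sign of the slope we find there. A splitting creates ripe covers, but it may destroy balance. We prevent this by stopping each branch early.

\begin{lemma}\label{lem:stop}
Suppose that $\mu$ has no ripe cover at $\sigma$ and has a splitting of cost $\Gamma$. Then it has a splitting of cost $\Gamma$ in which every $\mu\chi_j$ is balanced at $\sigma$.
\end{lemma}
\begin{proof}
Let $\kappa_j\in(0,1]$ be the least $\kappa\ge0$ for which $\mu\cdot(1-\kappa+\kappa\chi_j)$ has a ripe cover, and put $\chi_j'=1-\kappa_j+\kappa_j\chi_j$. By continuity, the left side of \eqref{eq:ripe} for $\mu\chi_j'$ is at most $0$ for every cover. So $\mu\chi_j'$ is balanced.

Put $A=\sum_j\lambda_j/\kappa_j\ge1$ and $\lambda_j'=\lambda_j/(A\kappa_j)$. Then $\sum_j\lambda_j'\chi_j'=1+A^{-1}\sum_j\lambda_j(\chi_j-1)=1$. By convexity,
\[
 \sum_j\lambda_j'(\chi_j')^{1+\theta}\le1+\frac1A\sum_j\lambda_j\big(\chi_j^{1+\theta}-1\big)\le1+\frac{\Gamma-1}{A}\le\Gamma. \qedhere
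\]
\end{proof}

\subsection{Cuts and the Algorithm}

\begin{lemma}\label{lem:cut}
Suppose that $X$ is $(\delta,\theta,\Gamma)$-splittable, and that $\delta=0$ or $X=\cH^n$. Let $0<\xi\le1$ and $\eta=\xi r/5$. Let $Z\subset X_r$ be finite and non-empty, with Fr\'echet mean $y$. With $O(n\log(2n/\xi))$ queries one can find $Z'\subseteq Z$ such that
\[
 |Z'|\ge(\xi/25)^{1+1/\theta}\,\Gamma^{-1/\theta}\,|Z|
 \qquad\text{and}\qquad
 f(x)\ge f(y)-\delta r-4\eta\quad\text{for all }x\in Z'.
\]
\end{lemma}
\begin{proof}
The point $y$ is the unique minimiser of $\EE[d(x,y)^2]$. It lies in the convex set $X_r$, and comparison with $o$ gives $\EE[d(x,y)^2]\le r^2$. Let $\sigma_{n_0}$ be the cell containing $y$ in its relative interior. Moving $y$ slightly in a direction $\pm e_t$ with $t\le n_0$, or in a direction $e_{\sigma_{n_0},\tau}$, cannot decrease $\EE[d(x,y)^2]$. So $\EE[s_t]=0$ for $t\le n_0$, and the weight $1$ is balanced at $\sigma_{n_0}$.

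We build a flag at $y$ and feed it to Lemma~\ref{lem:slopes}. After $t$ steps we know the function
\[
 \varphi_t(x)=2\eta+\frac{\delta}{2r}\big(r^2-d(x,y)^2\big)
 +\sum_{i\le t}\Big(g_is_i(x)+\frac{\delta r}{2}g_i^2+\frac{\delta}{2r}s_i(x)^2\Big)
\]
on $Z$. We maintain a weight $\mu$, balanced at $\sigma_t$, and a number $G$ such that
\begin{equation}\label{eq:potential}
 \EE\Big[\mu\varphi_t-\frac\eta G\,\mu^{1+\theta}\Big]\ge\eta .
\end{equation}
For $t\le n_0$ this holds with $\mu=1$ and $G=1$.

Suppose that $n_0\le t<n$, and write $\sigma=\sigma_t$. If $\mu$ has no ripe cover, take a splitting of cost $\Gamma_\sigma$ as in Lemma~\ref{lem:stop}. Then
\[
 \sum_j\lambda_j\,\EE\Big[\mu\chi_j\varphi_t-\frac{\eta}{G\Gamma_\sigma}(\mu\chi_j)^{1+\theta}\Big]
 \ge\EE\Big[\mu\varphi_t-\frac\eta G\,\mu^{1+\theta}\Big].
\]
So for some $j$ we may replace $(\mu,G)$ by $(\mu\chi_j,G\Gamma_\sigma)$ and keep \eqref{eq:potential}. Finding this $j$ needs no queries.

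Now $\mu$ is balanced and has a ripe cover $\tau$. Put $\sigma_{t+1}=\tau$ and compute $g_{t+1}$. We have
\[
 \varphi_{t+1}-\varphi_t\ge g_{t+1}s_{t+1}+\delta|g_{t+1}||s_{t+1}|,
\]
so \eqref{eq:small} shows that \eqref{eq:potential} holds for $t+1$. To see that $\mu$ is balanced at $\tau$, multiply \eqref{eq:dihedral} by $\mu$ and average. The term $\cos\vartheta\cdot\EE[\mu s_{\sigma,\tau}]$ vanishes, by \eqref{eq:small} if $\delta=0$ and because $\vartheta=\pi/2$ if $X=\cH^n$. Hence $\sin\vartheta\cdot\EE[\mu s_{\tau,\tau'}]=\EE[\mu s_{\sigma,\tau''}]\le0$ for every cover $\tau'$ of $\tau$.

At the end $G\le\Gamma$. Since $\sum_t s_t^2=d(x,y)^2$ and $\|g\|^2\le1+\eta/r$,
\[
 \varphi_n=2\eta+\frac{\delta r}2\big(1+\|g\|^2\big)+\sum_t g_ts_t
 \le3\eta+\delta r+\sum_t g_ts_t\le5r .
\]
Let $Z'=\{x\in Z:\varphi_n(x)>0\}$. Lemma~\ref{lem:slopes} gives $f(x)\ge f(y)-\delta r-4\eta$ on $Z'$.

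The integrand in \eqref{eq:potential} is non-positive outside $Z'$. Wherever it is positive we have $\mu^\theta<5r\Gamma/\eta$, so it is at most $5r(5r\Gamma/\eta)^{1/\theta}$ everywhere. Therefore $|Z'|/|Z|\ge(\eta/5r)^{1+1/\theta}\Gamma^{-1/\theta}$.
\end{proof}

\begin{proposition}\label{prop:algorithm}
Suppose that $X$ is $(\delta,\theta,\Gamma)$-splittable, and that $\delta=0$ or $X=\cH^n$. Then for $r>0$ and $0<\xi\le1$,
\[
 Q(X,r,\delta+\xi)\le(1+r)\Big(\frac{2n}{\xi}\Big)^{C}\Big(\frac{25\,\Gamma}{\xi}\Big)^{1/\theta}.
\]
\end{proposition}
\begin{proof}
Put $\eta=\xi r/5$ and run the following algorithm.
\begin{enumerate}
\item Let $Z$ be the $\eta$-net of Lemma~\ref{lem:net}.
\item While $Z$ is non-empty, query $f$ at the Fr\'echet mean $y$ of $Z$, find $Z'$ by Lemma~\ref{lem:cut}, and delete $Z'$ from $Z$.
\item Return the Fr\'echet mean with the least value seen.
\end{enumerate}
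Some point $x$ of the net has $f(x)\le\min_{X_r}f+\eta$. In the round that deletes it, $f(y)\le\min_{X_r}f+\delta r+5\eta$. So the algorithm succeeds with accuracy $\delta+\xi$. It makes at most $1+(25/\xi)^{1+1/\theta}\Gamma^{1/\theta}\log|Z|$ rounds, where $Z$ is the initial net. The bound follows from Lemmas~\ref{lem:net} and~\ref{lem:cut}.
\end{proof}

\section{The Exponent on Polydisc Spaces}\label{sec:trees}

It remains to find cheap splittings. Suppose that the candidates are spread evenly over the $k$ branches at a vertex, all at the same distance. Making one branch ripe means raising its share from $1/k$ to $u=(1-\delta)/2$, which costs relative entropy $I(\delta)$. In general both the masses and the distances are uneven. We show that this never makes the cost larger.

\subsection{An Exponential Inequality}

Fix $0\le\delta<\eps_c$, so that $1/k<u\le1/2$. Define
\[
 T=\log\frac{uq}{1-u},\quad t_1=(1-u)T,\quad t_2=uT,\quad
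 \gamma=\frac{e^T-1}{t_1e^T+t_2},\quad\beta=1-\gamma,\quad\alpha=\frac\gamma k,
\]
and put $m=ut_1=(1-u)t_2$. Then $0<T\le\log q$ and
\begin{equation}\label{eq:facts}
 0<\gamma<1,\qquad e^T(1-\gamma t_1)=1+\gamma t_2,\qquad\gamma t_1\ge\beta,\qquad m\gamma=u-\frac1k .
\end{equation}
The first statement follows from $e^T-1<T(e^T+1)/2\le t_1e^T+t_2$. The second restates the definition of $\gamma$. The third is equivalent to $e^T\ge1+T$. The fourth follows from $(1-u)e^T=uq$.

\begin{lemma}\label{lem:inequality}
Let $0<\lambda<1$, $\omega=\alpha+\beta\lambda$ and $z\ge0$. Then
\[
 \Phi(\lambda):=\lambda\exp\Big(z(1-u)\frac\omega\lambda\Big)
 +(1-\lambda)\exp\Big(-zu\,\frac{1-\omega}{1-\lambda}\Big)\ge e^{-I(\delta)} .
\]
\end{lemma}
\begin{proof}
Put $z=\zeta T$, $U=k\lambda$ and $V=k(1-\lambda)/q$. Then
\[
 \frac\omega\lambda=\beta+\frac\gamma U,\qquad
 \frac{1-\omega}{1-\lambda}=\beta+\frac\gamma V,\qquad
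 U-V=\frac kq(U-1).
\]
From \eqref{eq:I} we have $e^{t_1}/k=ue^{-I(\delta)}$ and $qe^{-t_2}/k=(1-u)e^{-I(\delta)}$. Hence $e^{I(\delta)}\Phi=uUe^{E_1}+(1-u)Ve^{E_2}$, where
\[
 E_1=t_1\big(\zeta(\beta+\gamma/U)-1\big),\qquad E_2=-t_2\big(\zeta(\beta+\gamma/V)-1\big).
\]
By \eqref{eq:facts}, $uU+(1-u)V=1+m\gamma(U-V)$. Also $uUE_1+(1-u)VE_2=m(\zeta\beta-1)(U-V)$. With $\psi(x)=e^x-1-x\ge0$ we obtain
\begin{equation}\label{eq:identity}
 e^{I(\delta)}\Phi=1+m\beta\frac kq(\zeta-1)(U-1)+uU\psi(E_1)+(1-u)V\psi(E_2).
\end{equation}
This proves the lemma when $(\zeta-1)(U-1)\ge0$. Two cases remain.

Suppose that $U<1<\zeta$. Then $E_1\ge t_1\big((\zeta-1)+\gamma(1-U)/U\big)>0$. Using $\psi(E_1)\ge E_1^2/2$, the inequality of arithmetic and geometric means, and $\gamma t_1\ge\beta$, we get
\[
 uU\psi(E_1)\ge2m\gamma t_1(\zeta-1)(1-U)\ge2m\beta(\zeta-1)(1-U).
\]
As $k/q\le2$, this outweighs the negative term in \eqref{eq:identity}.

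Suppose that $\zeta<1<U$, so that $\lambda>1/k$. The function $\Phi$ is convex, because $x\mapsto xe^{c/x}$ is convex on $x>0$ for every real $c$. The lemma holds at $\lambda=1/k$ by \eqref{eq:identity}. It therefore suffices to show that
\[
 \Phi'(1/k)=e^{\zeta t_1}(1-\zeta\gamma t_1)-e^{-\zeta t_2}(1+\zeta\gamma t_2)\ge0 .
\]
This says that $h(\zeta)\le\zeta T$, where $h(\zeta)=\log(1+\zeta\gamma t_2)-\log(1-\zeta\gamma t_1)$. The function $h$ is convex on $[0,1]$ because $t_1\ge t_2$. It satisfies $h(0)=0$, and $h(1)=T$ by \eqref{eq:facts}. The inequality follows.
\end{proof}

\subsection{Splitting in a Tree}

\begin{proposition}\label{prop:treesplit}
For $0\le\delta<\eps_c$ and $0<\theta\le1$, the space $\cH^n$ is $(\delta,\theta,\Gamma_0^n)$-splittable, where $\Gamma_0=\exp(\theta I(\delta)+C\theta^2)$.
\end{proposition}
\begin{proof}
Let $\mathcal P$ be the set of pairs $(P,\lambda)$ in which $\lambda$ and $P(\cdot\mid1),\dots,P(\cdot\mid k)$ are probability vectors on $\{1,\dots,k\}$ and
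\[
 \sum_j P(j\mid l)^{1+\theta}\lambda_j^{-\theta}\le\Gamma_0\qquad\text{for every }l.
\]
When $\lambda_j=0$, the summand is read as $0$ if $P(j\mid l)=0$ and as $\infty$ otherwise. The summands are jointly convex and lower semicontinuous, so $\mathcal P$ is convex and compact. We claim that for all $c_1,\dots,c_k>0$ there is $(P,\lambda)\in\mathcal P$ with
\begin{equation}\label{eq:dual}
 \sum_j c_jP(j\mid l)\big(\mathbf 1_{j=l}-u\big)\ge0\qquad\text{for every }l.
\end{equation}

To prove the claim, put $\lambda_j=\alpha A/(c_j-\beta A)$. As $A$ runs through $(0,\min_jc_j/\beta)$, the sum of the $\lambda_j$ increases from $0$ to $\infty$. Choose $A$ so that the sum is $1$. The numbers $\omega_j=\lambda_jc_j/A$ then satisfy $\omega_j=\alpha+\beta\lambda_j$, and they also have sum $1$.

Fix $l$. Let $Y(l)=(1-u)\omega_l/\lambda_l$, and let $Y(j)=-u(1-\omega_l)/(1-\lambda_l)$ for $j\ne l$. For $z\ge0$ consider
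\[
 P(j\mid l)=\lambda_j\chi(j),\qquad\chi(j)=\frac{e^{zY(j)}}{\sum_i\lambda_ie^{zY(i)}} .
\]
As $\chi$ is constant away from $l$, the left side of \eqref{eq:dual} equals $A\sum_jP(j\mid l)Y(j)$. If this is non-negative for $z=0$, take $z=0$, so that $\chi=1$. Otherwise choose $z>0$ so that it vanishes. Lemma~\ref{lem:inequality} then gives
\[
 \sum_j\lambda_j\chi(j)\log\chi(j)=-\log\sum_i\lambda_ie^{zY(i)}\le I(\delta).
\]
Moreover $\chi(j)\le1$ for $j\ne l$, and the vanishing condition reads $\chi(l)(1-u)\omega_l=\chi(j)u(1-\omega_l)$. By \eqref{eq:facts} this gives $\chi(l)\le1/\alpha\le k(1+t_1)\le k^2$. For $0<x\le k^2$ we have $x^{1+\theta}\le x+\theta x\log x+C\theta^2$. In both cases, therefore, $\sum_j\lambda_j\chi(j)^{1+\theta}\le1+\theta I(\delta)+C\theta^2\le\Gamma_0$. This proves the claim.

Now let $\sigma\ni y$ be a non-maximal cell and $\mu$ a weight. Choose a coordinate $i$ in which $\sigma$ is a vertex. Let $l(x)\in\{1,\dots,k\}$ label the edge from $y_i$ towards $x_i$, chosen arbitrarily if $x_i=y_i$. Put
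\[
 M_l=\EE\big[\mu(x)\,d(y_i,x_i)\,\mathbf 1_{l(x)=l}\big],\qquad
 L_j(P)=\sum_l M_lP(j\mid l)\big(\mathbf 1_{j=l}-u\big).
\]
Suppose that the compact convex set $L(\mathcal P)$ did not meet $\RR^k_{\ge0}$. Strict separation would give $c\in\RR^k_{\ge0}$ with $c\cdot L<0$ on $\mathcal P$. By compactness we could take all $c_j>0$, which contradicts \eqref{eq:dual}. So some $(P,\lambda)\in\mathcal P$ has $L_j(P)\ge0$ for all $j$.

For $\lambda_j>0$ put $\chi_j(x)=P(j\mid l(x))/\lambda_j$. By Example~\ref{ex:coordinates}, the cover given by edge $j$ satisfies
\[
 s(x)+\delta|s(x)|=2\,d(y_i,x_i)\big(\mathbf 1_{l(x)=j}-u\big).
\]
It is therefore ripe for $\mu\chi_j$. This is a splitting of cost $\Gamma_0$, and a chain contains at most $n$ non-maximal cells.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $r>0$, and let $\eps_c$ and $I$ be as in \eqref{eq:I}.
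\begin{enumerate}
\item[(i)] If $\eps_c<\eps\le1$, then $Q(\cH^n,r,\eps)\le(1+r)\big(2n/(\eps-\eps_c)\big)^C$.
\item[(ii)] If $0<\eps<\eps_c$ and $\Lambda=\log(2n/\eps)$, then
\[
 \tfrac23e^{nI(\eps)}-1\le Q^{\mathrm{rand}}(\cH^n,r,\eps)\le Q(\cH^n,r,\eps)
 \le(1+r)\exp\Big(nI(\eps)+C\sqrt{n\Lambda}+C\Lambda\Big).
\]
\end{enumerate}
In particular, let $q$ be fixed, let $\log(1+r)=o(n)$ and $\log(1/\eps)=o(n)$, and let $\eps$ stay below and bounded away from $\eps_c$. Then both complexities equal $\exp(nI(\eps)+o(n))$.
\end{theorem}
\begin{proof}
For (i) take $\delta=\eps_c$, so that $u=1/k$. In the notation of the previous proof, an edge $j$ with the largest $M_j$ is already ripe. So $\cH^n$ is $(\eps_c,1,1)$-splittable, and we apply Proposition~\ref{prop:algorithm} with $\xi=\eps-\eps_c$.

The lower bound in (ii) is Corollary~\ref{cor:lower}(i). For the upper bound take $\xi=\eps/n$ and $\delta=\eps-\xi$. On $[0,\eps_c]$ we have $|I'|\le\frac12\log q$, so $nI(\delta)\le nI(\eps)+C$. Propositions~\ref{prop:algorithm} and~\ref{prop:treesplit} give
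\[
 Q(\cH^n,r,\eps)\le(1+r)\exp\big(nI(\eps)+C\theta n+C\Lambda/\theta\big).
\]
Now take $\theta=\min(1,\sqrt{\Lambda/n})$.
\end{proof}

\begin{example}
Over $\mathbb Q_2$ the threshold is $\eps_c=1/3$, and the base $e^{I(\eps)}$ tends to $3/(2\sqrt2)\approx1.061$ as $\eps\to0$. Over $\mathbb Q_3$ these numbers are $1/2$ and $1.155$, and over $\mathbb Q_5$ they are $2/3$ and $1.342$. Searching all cubes at a vertex has base $3$, $4$ and $6$ respectively.
\end{example}

\section{The Square-Root Bound on Buildings}\label{sec:buildings}

In a general building the link is not a product, and we use a simpler splitting. It relies on the fact that opposite vertex types occur equally often. Let $m_\sigma$ be the least number of covers of $\sigma$ of any one type.

\begin{lemma}\label{lem:buildingsplit}
For $\delta=0$ and $0<\theta\le1$, every weight has a splitting of cost $(1+m_\sigma^\theta)/2$ at every non-maximal cell $\sigma\ni y$.
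\end{lemma}
\begin{proof}
Let $\varpi_i$ be the unit vectors along the edges of the fundamental chamber of $W_\sigma$. Let $w_0$ be the longest element of $W_\sigma$, and define $i^*$ by $\varpi_{i^*}=-w_0\varpi_i$. By (B3) there are equally many covers of types $i$ and $i^*$.

For $x\in Z$, the component of $x-y$ normal to $\sigma$ is $W_\sigma$-conjugate to a unique dominant vector $a(x)$. By (B2) this vector does not depend on the apartment. If $\tau$ has type $i$, then $s_{\sigma,\tau}(x)=\langle\varpi_i,wa(x)\rangle$ for some $w\in W_\sigma$. The least such value is attained at $w_0$, so
\[
 s_{\sigma,\tau}(x)\ge-\langle\varpi_{i^*},a(x)\rangle .
\]
In an apartment containing $\sigma$ and $x$ there is also a cover $\tau_i(x)$ of type $i$ with $s_{\sigma,\tau_i(x)}(x)=\langle\varpi_i,a(x)\rangle\ge0$.

Put $A_i=\EE[\mu\langle\varpi_i,a\rangle]$. Choose a type $i$ with $m_\sigma$ covers. Replacing $i$ by $i^*$ if necessary, we may assume that $A_i\ge A_{i^*}$. If $A_i=0$, then every cover of type $i$ is ripe and the trivial splitting suffices. Otherwise define, for $\tau$ of type $i$,
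\[
 \nu(\tau)=\frac{\EE[\mu\langle\varpi_i,a\rangle\mathbf 1_{\tau_i(x)=\tau}]}{A_i},\qquad
 P(\tau\mid x)=\frac{\mathbf 1_{\tau_i(x)=\tau}+\nu(\tau)}2,\qquad
 \lambda_\tau=\frac{1/m_\sigma+\nu(\tau)}2,
\]
and put $\chi_\tau=P(\tau\mid\cdot)/\lambda_\tau$. The cover $\tau$ is ripe for $\mu\chi_\tau$, because
\[
 \EE\big[\mu P(\tau\mid\cdot)s_{\sigma,\tau}\big]\ge\tfrac12\nu(\tau)A_i-\tfrac12\nu(\tau)A_{i^*}\ge0 .
\]
Clearly $\sum_\tau\lambda_\tau\chi_\tau=1$. Joint convexity of $P^{1+\theta}\lambda^{-\theta}$ gives $\sum_\tau\lambda_\tau\chi_\tau^{1+\theta}\le\frac12m_\sigma^\theta+\frac12$.
\end{proof}

\begin{theorem}\label{thm:buildings}
Let $X$ be a Euclidean building of order $q$ and dimension $n$, scaled as in Section~\ref{sec:geometry}, with $N$ the largest number of chambers at a point. For $r>0$, $0<\eps<1$ and $\Lambda=\log(2n/\eps)$,
\[
 Q(X,r,\eps)\le(1+r)\,\sqrt N\,\exp\Big(C\sqrt\Lambda\,(\log N)^{3/4}+C\Lambda\Big).
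\]
For fixed $q,r,\eps$ this is $N^{1/2+o(1)}$ as $n\to\infty$. In particular, for fixed $q,r,\eps$ and $d\to\infty$,
\[
 q^{(1-\eps)d^2/6-o(d^2)}\le Q^{\mathrm{rand}}(\cN_d,r,\eps)\le Q(\cN_d,r,\eps)\le q^{d^2/4+o(d^2)} .
\]
\end{theorem}
\begin{proof}
Let $N_\sigma$ be the number of chambers containing $\sigma$. By (B3) it depends only on the type of $\sigma$. So if $\tau$ covers $\sigma$, there are $N_\sigma/N_\tau$ covers of the same type as $\tau$, and $m_\sigma\le N_\sigma/N_\tau$. Hence $\prod m_\sigma\le N$ along every chain.

Take an irreducible factor of the link of $\sigma$, of rank $j$. By the classification of finite Weyl groups, it has at least $q^{j^2/2}$ chambers, and it has a vertex type with at most $q^{O(j)}$ vertices. For the classical types one takes the points of the projective or polar space, and the exceptional types have bounded rank. Therefore $\log m_\sigma\le C\sqrt{\log N}$.

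The cost in Lemma~\ref{lem:buildingsplit} satisfies
\[
 \frac{1+m_\sigma^\theta}2=m_\sigma^{\theta/2}\cosh\Big(\frac{\theta\log m_\sigma}2\Big)
 \le m_\sigma^{\theta/2}\exp\Big(\frac{\theta^2\log^2m_\sigma}8\Big).
\]
So $X$ is $(0,\theta,\Gamma)$-splittable with $\Gamma^{1/\theta}=\sqrt N\exp\big(C\theta(\log N)^{3/2}\big)$. Apply Proposition~\ref{prop:algorithm} with $\xi=\eps$ and $\theta=\min\big(1,\sqrt\Lambda\,(\log N)^{-3/4}\big)$. The asymptotic form follows from $\log N\ge n\log k$. The lower bound for $\cN_d$ is Corollary~\ref{cor:lower}(ii).
\end{proof}

The exponent $1/2$ cannot be replaced by a smaller constant valid for all $q$ and $\eps$. Indeed, on $\cH^n$ the complexity is $N^{I(\eps)/\log k+o(1)}$, and $I(0)/\log k\to1/2$ as $q\to\infty$.

\section{Discussion}

Theorem~\ref{thm:main} limits every method that explores $\cH^n$ through values or directional derivatives. This includes the best-first, optimistic and Monte-Carlo searches of \cite{LFMR}, with any choice of children. Below the threshold, each needs exponentially many evaluations on some convex objective, and by Lemma~\ref{lem:regularised} on some regularised absolute polynomial of large degree. The theorem also shows that most of the branching is avoidable, and that the exponent for general convex functions is no worse than for a single hidden direction.

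\subsection{Directions for Future Research}

Our algorithm stores a net of the whole ball. We do not know whether the exponent $I(\eps)$ can also be attained in running time.

The two bounds in Theorem~\ref{thm:main}(ii) have the same exponent when $\log(1/\eps)$ and $\log(1+r)$ are $o(n)$. It is natural to ask whether the base $(q+1)/(2\sqrt q)$ can be combined with polynomial dependence on $\log(1/\eps)$.

Finally, the coefficient of $d^2$ for $\mathrm{PGL}_d$ remains open. Unlike Proposition~\ref{prop:treesplit}, the splitting of Lemma~\ref{lem:buildingsplit} is not tuned to the lower bound, and we expect that it can be improved.

\end{document}
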